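\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Di}{\,\mathrm{d}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title{A Universal Information Bound for the Index\\ of a Symmetric Stable Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we determine, up to absolute constants, the largest Fisher information about the index $\alpha\in(0,2)$ that a symmetric $\alpha$-stable vector in $\R^n$ can carry when its spectral measure is a nuisance parameter. Whatever the dependence, this information is at most a constant multiple of that in $n$ independent observations. The multiple tends to one as $\alpha\to2$, uniformly in the dimension and in the spectral measure. For fixed $\alpha$, information of order $n$ is possible only if the spectral measure, in Lewis position, has a fourth order frame potential of order $n$. The bound extends to models with a known kernel, with an additional logarithmic term. We deduce a sharp bound for the Gaussian approximation of symmetric stable vectors, the order of the maximal information in $n$ linear measurements of $m$ independent symmetric stable variables, and root-$n$ lower bounds for a class of moving averages and for the linear fractional stable motion.

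\bigskip
\noindent\textit{Keywords:} stable processes, Fisher information, minimax lower bounds, Lewis position, Mecke formula, linear fractional stable motion.

\bigskip
\noindent\textit{AMS 2010 subject classifications:} Primary 60G52, 62B10, 62M09; secondary 60E07, 60G22, 62C20.
\end{abstract}

\section{Introduction}

Stable processes have long served as basic models for data that combine heavy tails with dependence. A leading example is the \textit{linear fractional stable motion} (lfsm)
\begin{equation}\label{eq:lfsm}
X_t=\int_{\R}\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\}\Di L_s,
\end{equation}
where $H\in(0,1)$ and $L$ is a symmetric $\alpha$-stable (S$\alpha$S) L\'evy process with scale $\sigma$. Other examples are stable Ornstein--Uhlenbeck and CARMA processes, harmonizable processes and sub-Gaussian processes; we refer to \cite{ST} for the general theory. The one parameter which all these models share is the index $\alpha\in(0,2)$.

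The likelihood of a dependent stable sample is rarely available, so $\alpha$ is usually estimated from power variations or from the empirical characteristic function. For the lfsm this was done in \cite{DI,MOP}. Ljungdahl and Podolskij \cite{LP1} then introduced a minimal contrast estimator, which converges at rate $\sqrt n$ when increments of order $k>H+1/\alpha$ are used, and they treated further moving averages in \cite{LP2}. These works leave open how well $\alpha$ \emph{can} be estimated. The lack of a lower bound, already for the lfsm, is pointed out in \cite[Section~1.2]{MiP}.

The information about $\alpha$ is well understood when independent variables can be recovered, exactly or approximately, from the data. We refer to \cite{DuM,Mat,NS} for independent samples, to \cite{AJ,BM} for L\'evy processes and to \cite{ACD,KM} for autoregressive and Ornstein--Uhlenbeck models. These results show that $\sqrt n$ is not a natural barrier for stable models. Autoregressive coefficients can be estimated at rate $n^{1/\alpha}$, and for a L\'evy process with known scale the information about $\alpha$ gains a squared logarithm at high frequency. A general stable vector is a linear image of infinitely many independent variables. The information in these variables is infinite, and it is not clear how much of it $n$ observations can retain.

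In this paper we answer this question for all symmetric stable laws at once. Set
\begin{equation}\label{eq:J}
J(\alpha)=\frac{1}{\alpha^2(2-\alpha)\log(4/(2-\alpha))},
\end{equation}
which is the order of the information in a single observation. Let $\cI^*$ denote the information about $\alpha$ when the spectral measure is a nuisance parameter. We prove that every non-degenerate S$\alpha$S law on $\R^n$ satisfies
\[
\cI^*\le K(\alpha)^2\,nJ(\alpha),
\]
where $K$ is bounded, depends neither on $n$ nor on the law, and tends to $1$ as $\alpha\to2$. Independent coordinates attain this order for all $\alpha$, and they attain the constant as $\alpha\to2$. No stationarity, mixing or regularity is assumed. We also give a geometric condition on the spectral measure which is necessary for information of order $n$. If the kernel of the model is known, the scales of the observations carry additional information about $\alpha$. Our inequality accounts for it by an explicit term, which has the optimal order for linear measurements of independent variables. We are not aware of an earlier bound for arbitrary spectral measures with the correct dependence on the dimension.

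The proof uses no formula for the density. It combines the conditionally Gaussian representation of S$\alpha$S laws \cite{ST} with the Mecke formula \cite{LaP} and with the leave-one-out argument of random matrix theory \cite{MP,SB}. The normalisation of the spectral measure is due to Lewis \cite{Lew}; an extremal property of independent coordinates in this normalisation, for volumes, goes back to Ball \cite{Ball}. The truncation of likelihood ratios which we use near $\alpha=2$ is borrowed from sparse signal detection \cite{DJ,Ing}.

The paper has the following structure. Section~\ref{sec:notation} fixes the notation and recalls two known results. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:appl} applies them to models with a known kernel. The proofs are given in Section~\ref{sec:proofs}.

\section{Notation and known results}\label{sec:notation}

Let $\mu$ be a finite measure on a Borel space $S$, and let $v:S\to\R^n$ be bounded and measurable with $\int vv^\top\Di\mu$ invertible. We write $P_{\alpha,\mu}$ for the law with characteristic function
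\[
\varphi(u)=\exp\Bigl(-\int_S|\ip{u}{v(s)}|^\alpha\,\mu(\di s)\Bigr),\qquad u\in\R^n.
\]
It is a mixture of non-degenerate Gaussian laws and has a continuous density $p>0$. Every S$\alpha$S law which is not concentrated on a hyperplane has this form with $|v|=1$, and then we call $\mu$ its spectral measure \cite[Chapter~2]{ST}. This covers any $n$ linearly independent observations of an S$\alpha$S process.

We perturb the index and the measure together. For $g\in L^1(\mu)$ consider a curve $t\mapsto P_{\alpha+t,\mu_t}$ whose measures satisfy $\di\mu_t/\di\mu=1+tg+o(t)$ in $L^1(\mu)$. The derivative $\dot p$ of the density at $t=0$ is the inverse Fourier transform of
\begin{equation}\label{eq:phidot}
\dot\varphi(u)=-\varphi(u)\int_S|\ip uv|^\alpha\bigl(\log|\ip uv|+g\bigr)\Di\mu .
\end{equation}
The Fisher information of the curve and, for $|v|=1$, the efficient information about $\alpha$ are
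\[
\cI(g)=\int_{\R^n}\frac{\dot p(x)^2}{p(x)}\Di x,\qquad \cI^*=\inf\{\cI(g):g\text{ bounded}\}.
\]
An invertible linear map $A$ replaces $(v,\mu,g)$ by $(Av/|Av|,\,|Av|^\alpha\mu,\,g+\log|Av|)$ and does not change $\cI(g)$. Hence $\cI^*$ is invariant under such maps.

We call the pair $(v,\mu)$ \textit{balanced} if
\begin{equation}\label{eq:balanced}
\int_Svv^\top\Di\mu=I_n\qquad\text{and}\qquad|v|\le1 .
\end{equation}
Taking the trace shows that $\mu(S)\ge n$. If in addition $|v|=1$, then $\mu(S)=n$ and we say that the pair is in \textit{Lewis position}. Neither notion involves $\alpha$.

\begin{theorem}[\cite{Lew}, and \cite{SZ} for $\alpha<1$]\label{thm:lewis}
Every $n$-dimensional subspace of a space $L^\alpha(\lambda)$ has a basis $f=(f_1,\dots,f_n)^\top$ with $\int|f|^{\alpha-2}ff^\top\Di\lambda=I_n$.
\end{theorem}

\noindent Taking $v=f/|f|$ and $\mu=|f|^\alpha\lambda$, we see that every non-degenerate S$\alpha$S law is an invertible linear image of a law in Lewis position.

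The second result concerns the one-dimensional law with characteristic function $\exp(-|\sigma u|^\alpha)$. We denote its density at $\sigma=1$ by $p_\alpha$ and the entries of its Fisher matrix there by $I_{\alpha\alpha},I_{\sigma\alpha},I_{\sigma\sigma}$. It is used only to show that our bounds are sharp.

\begin{theorem}[\cite{NS}; {\cite[Theorems~2.1 and~4.1]{Mat}}]\label{thm:ns}
Let $\eps=2-\alpha\to0$. Then
\[
I_{\alpha\alpha}\sim\frac1{4\eps\log(1/\eps)},\qquad I_{\sigma\alpha}=O(\log\log(1/\eps)),\qquad I_{\sigma\sigma}\to2 .
\]
For each $\eta>0$ we have $p_\alpha(x)\sim\eps|x|^{\eps-3}$ uniformly in $|x|\ge(2+\eta)\sqrt{\log(1/\eps)}$.
\end{theorem}

\section{Main results}\label{sec:main}

We recall the function $J$ from \eqref{eq:J} and note that $J(\alpha)\sim1/(4\eps\log(1/\eps))$ as $\eps=2-\alpha\to0$. Our central result is the following inequality.

\begin{theorem}\label{thm:main}
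There exist absolute constants $c,C>0$ and a bounded non-increasing function $K:(0,2)\to[1,\infty)$, with $K(\alpha)\to1$ as $\alpha\to2$, such that the following holds for all $n\ge1$ and $\alpha\in(0,2)$.
\begin{enumerate}
\item For every balanced pair $(v,\mu)$ and every $g\in L^6(\mu)$,
\[
\sqrt{\cI(g)}\le K(\alpha)\sqrt{\mu(S)J(\alpha)}+Cn^{1/3}\|g\|_{L^6(\mu)}.
\]
\item Every non-degenerate S$\alpha$S law on $\R^n$ satisfies $\cI^*\le K(\alpha)^2\,nJ(\alpha)$.
\item For independent coordinates $\cI^*\ge c\,nJ(\alpha)$, and $\cI^*/(nJ(\alpha))\to1$ as $\alpha\to2$, uniformly in $n$.
\end{enumerate}
\end{theorem}

\noindent The idea of the proof is as follows. Given part of the jumps, the vector contains a Gaussian component with a random covariance matrix $\Sigma$. A further jump $yv$ is hidden by this component unless $y^2v^\top\Sigma^{-1}v$ is large. The identity $\tr(\Sigma^{-1}\Sigma)=n$ then shows that only $O(n)$ jumps are visible, whatever the spectral measure may be.

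Since Lewis position does not depend on $\alpha$, the inequality can be integrated. We denote by $d_{\mathrm H}$ the $L^2$-distance between the square roots of two densities. It dominates the total variation distance.

\begin{corollary}\label{cor:global}
\begin{enumerate}
\item If $(v,\mu)$ is in Lewis position and $0<\alpha<\alpha'\le2$, then
\[
d_{\mathrm H}(P_{\alpha,\mu},P_{\alpha',\mu})\le\tfrac12K(\alpha)\sqrt n\int_\alpha^{\alpha'}\sqrt{J(t)}\Di t .
\]
\item There is an absolute constant $c>0$ with the following property. For every non-degenerate S$\alpha$S law $P$ on $\R^n$ there is a symmetric stable law $P'$ with index $\alpha'=\alpha-2r$, $r=c(nJ(\alpha))^{-1/2}$, such that every estimator $\hat\alpha$ satisfies
\[
\max\bigl\{P(|\hat\alpha-\alpha|\ge r),\,P'(|\hat\alpha-\alpha'|\ge r)\bigr\}\ge\tfrac14 .
\]
\item As $\eps=2-\alpha\to0$, uniformly over all $n$ and all pairs in Lewis position,
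\[
d_{\mathrm H}\bigl(P_{\alpha,\mu},\mathcal N(0,2I_n)\bigr)^2\le(1+o(1))\frac{n\eps}{4\log(1/\eps)} .
\]
For independent coordinates this is an asymptotic equality whenever the right-hand side tends to $0$.
\end{enumerate}
\end{corollary}

\noindent By part (iii), every sequence of symmetric stable vectors in $\R^n$ with $2-\alpha=o(\log n/n)$ is asymptotically Gaussian in total variation.

We now ask which laws can reach the order $n$. For a pair in Lewis position we introduce the normalised fourth order frame potential
\[
\kappa(\mu)=\frac1n\int_S\int_S\ip{v(s)}{v(s')}^4\,\mu(\di s)\,\mu(\di s').
\]
The same expression with the power $2$ equals one. Thus $\kappa\le1$, with equality for independent coordinates.

\begin{theorem}\label{thm:kappa}
For every $\alpha\in(0,2)$ and $\delta>0$ there is a $\kappa_0>0$ such that, for all $n$ and all pairs in Lewis position, $\kappa(\mu)\le\kappa_0$ implies $\cI^*\le\delta n$.
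\end{theorem}

\noindent Information of order $n$ therefore forces the spectral measure to be concentrated. Indeed, if $\kappa(\mu)\ge\kappa_0$, two independent draws from $\mu/n$ satisfy $\ip{v}{v'}^2\ge\kappa_0/2$ with probability at least $\kappa_0/(2n)$, which is the order found for independent coordinates. In contrast, the uniform measure on the unit vectors with exactly $k$ non-zero entries $\pm k^{-1/2}$ has $\kappa\le3/k$. Its efficient information is $o(n)$ as soon as $k\to\infty$, however slowly. We do not claim that the condition in Theorem~\ref{thm:kappa} is also sufficient, and we do not know the optimal function $K$ in Theorem~\ref{thm:main}.

\section{Models with a known kernel}\label{sec:appl}

The alternative $P'$ in Corollary~\ref{cor:global} need not belong to a given parametric model. In this section the kernel is known and only $\alpha$ varies. The spectral measure then moves with $\alpha$, and the second term in Theorem~\ref{thm:main}(i) comes into play.

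\subsection{Linear measurements}

Let $\xi\in\R^m$ have independent coordinates with characteristic function $\exp(-|u|^\alpha)$. For a known $n\times m$ matrix $A$ of rank $n$ we denote by $\cI_A(\alpha)$ the Fisher information about $\alpha$ in $A\xi$.

\begin{theorem}\label{thm:linear}
There are absolute constants $c,C>0$ such that for all $1\le n\le m$ and $\alpha\in(0,2)$
\[
c\le\frac{\sup_A\cI_A(\alpha)}{n\bigl(J(\alpha)+\alpha^{-2}\log^2(m/n)\bigr)}\le C .
\]
\end{theorem}

\noindent The lower bound is attained by sums over disjoint blocks, that is, by a L\'evy process observed on a regular grid. Up to a constant, no linear measurement scheme improves on the logarithmic gain known for that case.

\subsection{Moving averages and the lfsm}

We consider the moving average $X_t=\int_\R G(t-s)\Di L_s$, where $L$ has a known scale. We assume that for some $D>1/2$ and $B<\infty$
\begin{equation}\label{eq:ma}
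|G(x)|\le B(1+|x|)^{-D},\qquad\sum_{j\in\mathbb Z}|\widehat G(\lambda+2\pi j)|^2\ge B^{-1}\quad\text{for a.e. }\lambda .
\end{equation}
The second condition says that the corresponding Gaussian sequence has a spectral density bounded away from zero. Both conditions hold for all stationary Ornstein--Uhlenbeck and CARMA processes, and they allow long memory.

\begin{proposition}\label{prop:ma}
Fix $\alpha_0\in(0,2)$ and consider one of the following families, indexed by $\alpha$ near $\alpha_0$:
\begin{enumerate}
\item a moving average satisfying \eqref{eq:ma} with $D\alpha_0>1$;
\item the lfsm \eqref{eq:lfsm} with $\sigma$ and $d=H-1/\alpha$ fixed, where $d+1/\alpha_0\in(0,1)$.
\end{enumerate}
Then there is a constant $C$, independent of $n$, such that the Fisher information in $(X_1,\dots,X_n)$ is at most $Cn$ in a neighbourhood of $\alpha_0$. Consequently, for some $c>0$ and all $n$ and $\hat\alpha$,
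\[
\max_{\alpha\in\{\alpha_0,\,\alpha_0-2c/\sqrt n\}}P_\alpha\bigl(|\hat\alpha-\alpha|\ge c/\sqrt n\bigr)\ge\tfrac14 .
\]
\end{proposition}

\noindent In particular, the rate $\sqrt n$ of the minimal contrast estimator of $\alpha$ in the normal regime of \cite{LP1} cannot be improved in the local minimax sense.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ stand for positive constants whose values may change. They are absolute unless a subscript or the text says otherwise. We put $\gamma=\alpha/2$ and $N=\mu(S)$. In Sections~\ref{sec:cov}--\ref{sec:pfkappa} the pair $(v,\mu)$ is balanced, and we discard the set where $v=0$. A prime on a function of $s$ indicates evaluation at a second point $s'$, and $\iint$ denotes integration against $\mu(\di s)\mu(\di s')$.

We use two standard facts about a Poisson process $\Pi$ with intensity $\pi$, namely the Mecke formula and the Poincar\'e inequality \cite[Theorems~4.1 and~18.7]{LaP}:
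\[
\E\sum_{z\in\Pi}F(z,\Pi)=\int\E F(z,\Pi+\delta_z)\,\pi(\di z),\qquad
\var F(\Pi)\le\int\E\bigl(F(\Pi+\delta_z)-F(\Pi)\bigr)^2\pi(\di z).
\]

\subsection{A random covariance matrix}\label{sec:cov}

Define measures on $\R$ and on $(0,\infty)$ by
\[
\nu(\di y)=k_\alpha|y|^{-1-\alpha}\Di y,\quad k_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\gamma)}{\pi},\qquad
\rho(\di a)=\frac{2^\gamma\gamma}{\Gamma(1-\gamma)}\,a^{-1-\gamma}\Di a .
\]
Then
\begin{equation}\label{eq:levy}
|u|^\alpha=\int(1-\cos uy)\,\nu(\di y)=\int(1-e^{-au^2/2})\,\rho(\di a),\qquad
\int\frac{ax}{1+ax}\,\rho(\di a)=c_\gamma x^\gamma,
\end{equation}
where $c_\gamma=2^\gamma\Gamma(1+\gamma)\in[1,2]$. In particular $\nu$ is the image of $\rho\otimes\mathcal N(0,1)$ under $(a,z)\mapsto y=\sqrt a\,z$.

We split the jumps into two groups. Fix $\eta\in(0,1/2]$ and put $w_1(a)=1-\eta$ for $a\le1$ and $w_1(a)=\eta$ for $a>1$. Let $w_2\nu$ be the image of $((1-w_1)\rho)\otimes\mathcal N(0,1)$ under the same map. Given $y$, the variable $y^2/(2a)$ has a Gamma law with shape $\gamma+1/2\le3/2$. Markov's inequality therefore gives
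\begin{equation}\label{eq:w2}
w_2(y)\ge\eta\qquad\text{and}\qquad w_2(y)\ge1-\eta-3/y^2 .
\end{equation}
Let $\Pi_1$ and $\Pi_2$ be Poisson processes with intensities $\mu\otimes(w_1\rho)$ and $\mu\otimes(w_2\nu)$, let $Z\sim\mathcal N(0,I_n)$, and suppose that the three are independent. Set
\[
\Sigma=\sum_{(s,a)\in\Pi_1}a\,v(s)v(s)^\top,\qquad Y=\sum_{(s,y)\in\Pi_2}y\,v(s),\qquad X=\Sigma^{1/2}Z+Y,
\]
where the second sum is the limit of the sums over $|y|>1/j$. By \eqref{eq:levy}, $X$ has law $P_{\alpha,\mu}$. The process $\Pi_1$ has infinitely many points with i.i.d.\ locations $s$. Hence $\Sigma$ is almost surely invertible, also after the removal of a point. For $\lambda\ge0$ we define
\[
q_\lambda(s)=v(s)^\top(\Sigma+\lambda)^{-1}v(s),\quad q=q_0,\quad Q=q^\gamma,\quad
e=\frac{\Sigma^{-1/2}v}{\sqrt q},\quad\omega(s,s')=\ip{e}{e'} .
\]
Adding a point $(s',a)$ to $\Pi_1$ turns $\Sigma$ into $\Sigma_+=\Sigma+av'v'^\top$. With $x=aq'$, the Sherman--Morrison formula yields
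\begin{equation}\label{eq:sm}
\Sigma_+^{-1}v'=\frac{\Sigma^{-1}v'}{1+x},\qquad
v^\top\Sigma_+^{-1}v=q\Bigl(1-\frac{\omega^2x}{1+x}\Bigr),\qquad\Sigma\preceq\Sigma_+\preceq(1+x)\Sigma .
\end{equation}

\begin{lemma}\label{lem:moments}
For all $\lambda>0$ it holds that
\begin{enumerate}
\item $\E\int Q\Di\mu\le n/\eta$ and $c_\gamma\,\E\int Q\Di\mu\le n/(1-\eta)+N\rho((1,\infty))$;
\item $\E\int(Q-q_\lambda^\gamma)\Di\mu\le n\lambda^\gamma/\eta^2$;
\item $\E\int Q^{3/2}\Di\mu\le C_\eta n$ and $\E\int Q\log^2Q\Di\mu\le C_\eta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Phi(x)=\int ax(1+ax)^{-1}w_1(a)\rho(\di a)$. By \eqref{eq:levy},
\begin{equation}\label{eq:Phi}
\Phi(x)-\Phi(\tilde x)\ge\eta(x^\gamma-\tilde x^\gamma)\quad(x\ge\tilde x\ge0),\qquad
\Phi(x)\ge(1-\eta)\bigl(c_\gamma x^\gamma-\rho((1,\infty))\bigr).
\end{equation}
For $\lambda\ge0$ we have $\tr\Sigma(\Sigma+\lambda)^{-1}=\sum_{(s,a)\in\Pi_1}aq_\lambda(s)$. The Mecke formula and the first identity in \eqref{eq:sm}, applied to $\Sigma+\lambda$, give
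\begin{equation}\label{eq:trace}
n-\lambda\,\E\tr(\Sigma+\lambda)^{-1}=\E\int\Phi(q_\lambda)\Di\mu ,
\end{equation}
where the left-hand side is $n$ for $\lambda=0$. This case and \eqref{eq:Phi} prove (i).

Now let $\lambda>0$. By \eqref{eq:balanced} we have $\tr(\Sigma+\lambda)^{-1}=\int q_\lambda\Di\mu$ and $\lambda q_\lambda\le1$. Hence $\lambda q_\lambda\le(\lambda q_\lambda)^\gamma\le\lambda^\gamma Q$. Subtracting \eqref{eq:trace} from its version for $\lambda=0$, we find
\[
\eta\,\E\int(Q-q_\lambda^\gamma)\Di\mu\le\E\int\bigl(\Phi(q)-\Phi(q_\lambda)\bigr)\Di\mu
=\E\int\lambda q_\lambda\Di\mu\le\frac{n\lambda^\gamma}\eta,
\]
which is (ii). With $t=\lambda^{-\gamma}$ we have $q_\lambda^\gamma\le t$, so $\E\int(Q-t)_+\Di\mu\le\eta^{-2}n\min(1,1/t)$ for all $t>0$. Part (iii) follows from $Q^{3/2}=\frac34\int_0^\infty(Q-t)_+t^{-1/2}\Di t$ and $Q\log^2Q\le C(1+Q^{3/2})$.
\end{proof}

The next lemma shows that the random unit vectors $e(s)$, weighted by $Q\Di\mu$, satisfy Bessel's inequality on average.

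\begin{lemma}\label{lem:frame}
Fix $s\in S$ and $\tau\in(0,1]$. Let $F_*,F$ be non-negative measurable functions on the positive definite matrices with $F_*(M)\le F(\tilde M)$ whenever $M\preceq\tilde M\preceq(1+\tau)M$. Then
\[
\E\Bigl[F_*(\Sigma)\int\omega(s,s')^2Q(s')\,\mu(\di s')\Bigr]\le\frac4{\eta\gamma\tau}\,\E F(\Sigma).
\]
\end{lemma}

\begin{proof}
Since $\Sigma^{-1}=\Sigma^{-1}\Sigma\Sigma^{-1}$, we have $1=\sum_{(s',a)\in\Pi_1}a(v^\top\Sigma^{-1}v')^2/q$. We multiply by $F(\Sigma)$ and apply the Mecke formula. By \eqref{eq:sm}, with $x=aq'$,
\[
\E F(\Sigma)=\E\int_S\int_0^\infty F(\Sigma_+)\,\frac{q}{v^\top\Sigma_+^{-1}v}\,\frac{x\,\omega^2}{(1+x)^2}\,w_1(a)\rho(\di a)\,\mu(\di s').
\]
On the set $x\le\tau$ the integrand, including $w_1$, is at least $F_*(\Sigma)\,\eta x\omega^2/4$. It remains to observe that
\[
\int_{\{x\le\tau\}}x\,\rho(\di a)=\frac{2^\gamma\gamma\,\tau^{1-\gamma}}{\Gamma(2-\gamma)}\,Q'\ge\gamma\tau Q'.\qedhere
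\]\end{proof}

\subsection{Decomposition of the score}

Fix $g\in L^6(\mu)$, a constant $g_0\in\R$, and thresholds $R\ge1$ and $U\in(0,\infty]$. We set
\[
h(r)=\frac{\partial_\alpha k_\alpha}{k_\alpha}-\log|r|+g_0,\qquad
\Delta=g-g_0+\frac1\alpha\log Q,\qquad V=\E\int Q\Delta^2\Di\mu .
\]
By Lemma~\ref{lem:moments} and H\"older's inequality,
\begin{equation}\label{eq:V}
V\le C_\eta\bigl(N\alpha^{-2}+n^{2/3}\|g-g_0\|_{L^6(\mu)}^2\bigr)<\infty .
\end{equation}
We further introduce
\begin{align*}
\chi(r,z)&=\1_{\{|r|\le1\}}+\1_{\{1<|r|\le R,\,|z|\le U\}},\\
\psi_r(z)&=\tfrac12\chi(r,z-r)e^{rz-r^2/2}+\tfrac12\chi(r,z+r)e^{-rz-r^2/2}-\chi(r,z).
\end{align*}
Below $\|\cdot\|$ is the norm of $L^2(\mathcal N(0,1))$. Each $\psi_r$ is even and centred, and $\psi_r=0$ for $|r|>R$. For $|r|\le1$ we have $\psi_r(z)=\cosh(rz)e^{-r^2/2}-1$, and the Hermite expansion gives
\begin{equation}\label{eq:hermite}
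\bigl\|\psi_r-\tfrac12r^2(z^2-1)\bigr\|\le r^4 .
\end{equation}
Thus $\Psi_0=\int h(r)\psi_r\,\nu(\di r)$ and $\Psi_1=\int\psi_r\,\nu(\di r)$ are even, centred elements of $L^2(\mathcal N(0,1))$. Finally, we put $\zeta(s)=\ip{e(s)}Z$ and
\[
A_1=\E\int_S\int_\R Q\,h(r)^2\,\frac{1-\chi(r,\zeta)}{w_2(r/\sqrt q)}\,\nu(\di r)\Di\mu,\qquad
A_2=\E\Bigl(\int_SQ\,\Psi_0(\zeta)\Di\mu\Bigr)^2 .
\]

\begin{proposition}\label{prop:master}
For every $\tau\in(0,1]$,
\[
\sqrt{\cI(g)}\le\sqrt{A_1}+\sqrt{A_2}+C_\eta\sqrt V+C_\eta\|\Psi_1\|\sqrt{(V/\tau+\tau n)/\alpha}\,.
\]
Moreover, $\E\iint QQ'\omega^2\le C_\eta n/\alpha$ and $A_2\le C_\eta\|\Psi_0\|^2n/\alpha$. If $\Psi_0$ is orthogonal to $z^2-1$, then $A_2\le\|\Psi_0\|^2\cK$, where $\cK=\E\iint QQ'\omega^4$.
\end{proposition}

\begin{proof}
By duality it suffices to bound $|\int T\dot p|$ for $T\in C_c^\infty(\R^n)$ with $\E T(X)^2\le1$. We differentiate the first identity in \eqref{eq:levy} with respect to $\alpha$ and insert the result in \eqref{eq:phidot}. Fourier inversion gives
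\[
\int T\dot p=\E\int_S\int_\R\ell(s,y)\Bigl[\frac{T(X+yv)+T(X-yv)}2-T(X)\Bigr]\nu(\di y)\Di\mu,
\]
where $\ell(s,y)=\partial_\alpha k_\alpha/k_\alpha-\log|y|+g(s)$. The integral converges absolutely because the bracket is $O(1\wedge y^2)$. Under the substitution $r=y\sqrt q$ we have
\[
\nu(\di y)=Q\,\nu(\di r),\qquad\ell=h(r)+\Delta,\qquad X+yv=\Sigma^{1/2}(Z+re)+Y .
\]
We split the integral by inserting $1=(1-\chi)+\chi$ with $\chi=\chi(r,\zeta)$.

\smallskip\noindent\textit{Visible jumps.} The function $\ell(1-\chi)$ is even in $y$ and vanishes for $|r|\le1$. It is integrable by Lemma~\ref{lem:moments} and \eqref{eq:V}, and it depends only on $(\Pi_1,Z)$. Given $(\Pi_1,Z)$, the Mecke formula for $\Pi_2$ shows that the first part equals $\E[T(X)W]$, where $W$ is the compensated integral of $\ell(1-\chi)/w_2$ with respect to $\Pi_2$. The second moment of $W$ is
\[
\E\int_S\int_\R\frac{\ell^2(1-\chi)}{w_2(y)}\,\nu(\di y)\Di\mu .
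\]
Since $\nu(|r|>1)=2k_\alpha/\alpha\le C$, Minkowski's inequality and \eqref{eq:w2} bound its square root by $\sqrt{A_1}+C_\eta\sqrt V$.

\smallskip\noindent\textit{Hidden jumps.} Given $(\Pi_1,\Pi_2)$, we shift $Z$ by $\mp re$ in the two translated terms. The second part becomes
\[
\E\int_S\int_\R Q\,(h(r)+\Delta)\,\psi_r(\zeta)\,T(X)\,\nu(\di r)\Di\mu
=\E\Bigl[T(X)\int_SQ\bigl(\Psi_0(\zeta)+\Delta\Psi_1(\zeta)\bigr)\Di\mu\Bigr].
\]
Given $\Sigma$, the variables $\zeta,\zeta'$ are standard normal with correlation $\omega$. For an even centred function $\Psi$ the Hermite expansion yields
\[
0\le\E[\Psi(\zeta)\Psi(\zeta')\mid\Sigma]\le\omega^2\|\Psi\|^2,
\]
and $\omega^2$ can be replaced by $\omega^4$ if $\Psi$ is orthogonal to $z^2-1$. Lemma~\ref{lem:frame} with $F_*=Q$, $F=2Q$ and $\tau=1$, together with Lemma~\ref{lem:moments}(i), gives $\E\iint QQ'\omega^2\le C_\eta n/\alpha$. The claims on $A_2$ follow.

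Using $|\Delta\Delta'|\le(\Delta^2+\Delta'^2)/2$, we also obtain
\[
\E\Bigl(\int Q\Delta\Psi_1(\zeta)\Di\mu\Bigr)^2\le\|\Psi_1\|^2\,\E\iint Q\Delta^2Q'\omega^2 .
\]
If $\Sigma$ is replaced by a matrix between $\Sigma$ and $(1+\tau)\Sigma$, then $Q$ decreases by a factor of at most $2$, and $\Delta$ changes by at most $\tau/2$. So Lemma~\ref{lem:frame} applies with $F_*=Q\Delta^2$ and $F=Q(4\Delta^2+\tau^2)$. It bounds the last double integral by $C_\eta(V/\tau+\tau n)/\alpha$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We take $g_0=0$ and $\tau=1$. Observe that $k_\alpha/(\alpha(2-\alpha))$ extends to a smooth positive function on $[0,2]$, and that $h\nu=\partial_\alpha\nu$.

\smallskip\noindent\textit{Step 1: a bound for all $\alpha$.} Let $\eta=1/2$ and $R=1$. Put
\[
m(\alpha)=\int_{|r|\le1}r^2\,\nu(\di r)=\frac{2k_\alpha}{2-\alpha}.
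\]
Then $m(\alpha)\le C\alpha$, and $\int_{|r|\le1}r^2h\Di\nu=\partial_\alpha m(\alpha)$ is bounded. We also have $\int_{|r|\le1}r^4|h|\Di\nu\le C$. Thus \eqref{eq:hermite} gives
\begin{equation}\label{eq:small}
\Bigl\|\int_{|r|\le1}h\psi_r\Di\nu\Bigr\|\le C,\qquad\Bigl\|\int_{|r|\le1}\psi_r\Di\nu\Bigr\|\le C\alpha .
\end{equation}
Next, $\int_{|r|>1}h^2\Di\nu\le C\alpha^{-2}(2-\alpha)^{-1}$, so that $A_1\le Cn\alpha^{-2}(2-\alpha)^{-1}$ by Lemma~\ref{lem:moments}(i). Proposition~\ref{prop:master} and \eqref{eq:V} now yield
\begin{equation}\label{eq:crude}
\sqrt{\cI(g)}\le C\Bigl(\frac N{\alpha^2(2-\alpha)}\Bigr)^{1/2}+Cn^{1/3}\|g\|_{L^6(\mu)} .
\end{equation}
The function $\dot p$ is affine in $g$. Applying \eqref{eq:crude} to $tg$ and letting $t\to\infty$, we see that its linear part has norm at most $Cn^{1/3}\|g\|_{L^6(\mu)}$ in $L^2(1/p)$. Hence
\begin{equation}\label{eq:affine}
\sqrt{\cI(g)}\le\sqrt{\cI(0)}+Cn^{1/3}\|g\|_{L^6(\mu)} .
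\end{equation}

\smallskip\noindent\textit{Step 2: the limit $\eps=2-\alpha\to0$.} Let $g=0$ and fix $\eta\in(0,1/2]$. All $o(1)$ terms in this step depend only on $\eps$ and $\eta$. We choose
\[
R^2=2(1-\eta)\log(1/\eps),\qquad U=\tfrac14\eta\sqrt{\log(1/\eps)} .
\]
For $1<|r|\le R$ and a standard normal variable $\zeta$, a Gaussian shift gives
\[
\E\bigl[\chi(r,\zeta-r)e^{2r\zeta-r^2}\bigr]=\E\bigl[\chi(r,\zeta)e^{r\zeta+r^2/2}\bigr]\le e^{RU+R^2/2}\le\eps^{-1+\eta/2}.
\]
Thus $\|\psi_r\|^2\le4\eps^{-1+\eta/2}$ in this range. We have $k_\alpha\sim\eps$ and $h(r)=-1/\eps-\log|r|+O(1)$. Consequently $\nu(|r|>1)\le C\eps$ and $\int_{|r|>1}|h|\Di\nu\le C$. Together with \eqref{eq:small} this shows that
\[
\|\Psi_0\|^2\le C\eps^{-1+\eta/2},\qquad\|\Psi_1\|\le C .
\]
By \eqref{eq:V}, all terms in Proposition~\ref{prop:master} other than $\sqrt{A_1}$ are therefore $o(1)\sqrt{NJ(\alpha)}$.

We turn to $A_1$. Given $\Sigma$, the event $|\zeta|>U$ has probability at most $2\eps^{\eta^2/32}$. So the range $1<|r|\le R$ contributes at most $C_\eta n\eps^{-1+\eta^2/32}$. For the remaining range we use
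\[
\int_{|r|>R}h^2\Di\nu=\frac{1+o(1)}{\eps R^2}.
\]
If $|r|>R$ and $q\le R$, then $w_2(r/\sqrt q)\ge1-\eta-3/R$ by \eqref{eq:w2}. If $q>R$, we use $w_2\ge\eta$ and the bound $\E\int Q\1_{\{q>R\}}\Di\mu\le C_\eta nR^{-\gamma/2}$, which follows from Lemma~\ref{lem:moments}(iii). Finally, $c_\gamma\to2$ and $\rho((1,\infty))\to0$, so Lemma~\ref{lem:moments}(i) gives
\[
\E\int Q\Di\mu\le\frac{(1+o(1))N}{2(1-\eta)} .
\]
Altogether
\[
A_1\le\frac{(1+o(1))N}{2(1-\eta)^2\eps R^2}=\frac{1+o(1)}{(1-\eta)^3}\,NJ(\alpha).
\]
Since $\eta$ is arbitrary, the supremum of $\cI(0)/(NJ(\alpha))$ over all $n$ and all balanced pairs has limit superior at most $1$ as $\alpha\to2$. By \eqref{eq:crude} it is bounded on every interval $(0,\alpha_1]$ with $\alpha_1<2$. Hence its square root is dominated by a function $K$ with the stated properties, and \eqref{eq:affine} proves (i). Part (ii) follows from (i), Theorem~\ref{thm:lewis} and the linear invariance of $\cI^*$.

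\smallskip\noindent\textit{Step 3: independent coordinates.} After rescaling, $S=\{1,\dots,n\}$, $\mu$ is the counting measure and $v$ runs through the standard basis. Then $\cI(g)=\sum_i\cI_1(g(i))$, where
\[
\cI_1(g)=I_{\alpha\alpha}+2(g/\alpha)I_{\sigma\alpha}+(g/\alpha)^2I_{\sigma\sigma},\qquad g\in\R .
\]
Theorem~\ref{thm:ns} gives $\inf_g\cI_1(g)\sim J(\alpha)$ as $\alpha\to2$.

For general $\alpha$ we use the Mellin transform $\E|\xi|^s=\Gamma(1-s/\alpha)/(\Gamma(1-s)\cos(\pi s/2))$ of a standard S$\alpha$S variable, valid for $|s|<1\wedge\alpha$. It shows that $\log|\xi|$ has mean $\gamma_{\mathrm E}(1/\alpha-1)$, variance $\pi^2(1+2/\alpha^2)/12$ and fourth central moment at most $C\alpha^{-4}$. Here $\gamma_{\mathrm E}$ is Euler's constant. The one-dimensional family is regular \cite{DuM}. The Cram\'er--Rao inequality for $\log|\xi|$ and for its centred square gives $\cI_1(g)\ge c(g-\gamma_{\mathrm E}/\alpha)^2$ and $\cI_1(g)\ge c\alpha^{-2}$, respectively. Combining the three estimates, we get
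\begin{equation}\label{eq:onedim}
\cI_1(g)\ge c\,(J(\alpha)+g^2)\qquad\text{for all }\alpha\in(0,2),\ g\in\R .
\end{equation}
This proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:global}}

Let $p_t$ be positive densities which are continuously differentiable in $t$ at each point, with Fisher information $\cI_t$. Integrating $\partial_t\sqrt{p_t}$ and applying Minkowski's inequality gives
\begin{equation}\label{eq:length}
d_{\mathrm H}(p_a,p_b)\le\frac12\int_a^b\sqrt{\cI_t}\Di t .
\end{equation}
The densities of $P_{t,\mu}$ have this property by Fourier inversion. So (i) follows from Theorem~\ref{thm:main}(i) with $g=0$, and the endpoint $\alpha'=2$ is included by Fatou's lemma.

For (ii) we may assume Lewis position and take $P'=P_{\alpha',\mu}$. We have $\alpha^2J(\alpha)\ge1/2$, and $J(t)\le CJ(\alpha)$ for $t\in[\alpha/2,\alpha]$. If $c$ is small enough, then $\alpha'\ge\alpha/2$ and $d_{\mathrm H}(P,P')\le1/2$ by (i). The events $\{|\hat\alpha-\alpha|<r\}$ and $\{|\hat\alpha-\alpha'|<r\}$ are disjoint. Hence the two error probabilities add up to at least $1/2$.

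The bound in (iii) follows from (i), because $P_{2,\mu}=\mathcal N(0,2I_n)$ and $\int_\alpha^2\sqrt J\sim\sqrt{\eps/\log(1/\eps)}$. Now let $n=1$ and $E=\{|x|>(2+\eta)\sqrt{\log(1/\eps)}\}$. By Theorem~\ref{thm:ns} the stable law gives $E$ a probability asymptotic to $\eps/((2+\eta)^2\log(1/\eps))$, while its Gaussian probability is $O(\eps^{1+\eta})$. The Hellinger distance $d_1$ between the two laws is at least the difference of the square roots of these probabilities. Since $\eta$ is arbitrary, $d_1^2\sim\eps/(4\log(1/\eps))$. For $n$ independent coordinates we have $d_{\mathrm H}^2=2-2(1-d_1^2/2)^n$, and the last claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{sec:pfkappa}

In this subsection $\eta=1/2$, $N=n$, and constants may depend on $\alpha$. We write $\kappa=\kappa(\mu)$.

\smallskip\noindent\textit{Step 1: $\cK/n\to0$ as $\kappa\to0$, uniformly in $n$ and $\mu$.} Let $\tau,\lambda\in(0,1/2)$. We call $s$ regular if $q\ge\lambda$ and $q_\lambda\ge(1-\tau)q$. Put $M=(\Sigma+\lambda)^{-1}$. The matrix $\Sigma^{-1}-M$ is positive definite. For regular $s,s'$ the Cauchy--Schwarz inequality thus gives $|\omega|\le\tau+\lambda^{-1}|v^\top Mv'|$. Hence
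\[
\omega^4\le4\tau^2\omega^2+16\lambda^{-4}(v^\top Mv')^4,\qquad Q,Q'\le(2/\lambda)^\gamma .
\]
The tensor $\mathsf T=\int v^{\otimes4}\Di\mu$ has squared Euclidean norm $n\kappa$, so that
\[
\iint(v^\top Mv')^4=\ip{\mathsf T}{M^{\otimes4}\mathsf T}\le\lambda^{-4}n\kappa .
\]
By Proposition~\ref{prop:master}, regular pairs contribute at most $C\tau^2n+C_\lambda n\kappa$ to $\cK$.

For the other pairs we use $\omega^4\le\omega^2$ and symmetry, and we apply Lemma~\ref{lem:frame} with $\tau/2$ in place of $\tau$ and with
\[
F_*=Q\,\1_{\{s\text{ is not regular}\}},\qquad F=2Q\,\1_{\{q<\lambda\text{ or }q_\lambda<(1-\tau/2)q\}} .
\]
This choice is admissible because $q$ and $q_\lambda$ decrease with $\Sigma$ and $(1-\tau)(1+\tau/2)\le1-\tau/2$. We have $F\le2\lambda^\gamma+C_\tau(Q-q_\lambda^\gamma)$, so Lemma~\ref{lem:moments}(ii) gives $\E\int F\Di\mu\le C_\tau n\lambda^\gamma$. Therefore
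\[
\cK/n\le C\tau^2+C_\tau\lambda^\gamma+C_\lambda\kappa .
\]
The claim follows by letting $\kappa$, $\lambda$ and $\tau$ tend to $0$ in this order.

\smallskip\noindent\textit{Step 2: the choice of $g$.} By \eqref{eq:sm}, adding a point $(s',a)$ to $\Pi_1$ changes $Q^{1/2}$ by at most $Q^{1/2}\omega^2x/(1+x)$, where $x=aq'$. The Poincar\'e inequality and \eqref{eq:levy} give
\[
\int\var(Q^{1/2})\Di\mu\le\cK .
\]
For $t>1$ let $\bar z(s)$ be the point of $[1/t,t]$ closest to $\E Q(s)^{1/2}$. We choose the bounded function $g=g_0-(2/\alpha)\log\bar z$, so that $\Delta=(2/\alpha)\log(Q^{1/2}/\bar z)$.

If $Q^{1/2}\in[1/t,t]$, then $Q\Delta^2\le Ct^4(Q^{1/2}-\E Q^{1/2})^2$. Otherwise $|\log\bar z|\le|\log Q^{1/2}|$, and hence $Q\Delta^2\le CQ\log^2Q\le Ct^{-1/2}(1+Q^{3/2})$. By Lemma~\ref{lem:moments}(iii), for any value of $g_0$,
\begin{equation}\label{eq:Vsmall}
V\le Ct^4\cK+Ct^{-1/2}n .
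\end{equation}

\smallskip\noindent\textit{Step 3: conclusion.} Let $U=\infty$ and $R\ge1$, and choose $g_0$ such that
\[
h(r)=\log(R/|r|)-\frac1{2-\alpha}.
\]
Then $\int_{|r|\le R}r^2h\Di\nu=0$. Since $\psi_r(z)=\cosh(rz)e^{-r^2/2}-1$ for all $|r|\le R$, the function $\Psi_0$ is orthogonal to $z^2-1$. Moreover, $A_1\le Cn\int_{|r|>R}h^2\Di\nu\le CnR^{-\alpha}$. Proposition~\ref{prop:master} yields, for every $\tau\in(0,1]$,
\[
\frac{\cI^*}n\le\frac{\cI(g)}n\le CR^{-\alpha}+C_R\Bigl(\frac\cK n+\frac V{\tau n}+\tau\Bigr).
\]
In view of \eqref{eq:Vsmall} and Step~1, the right-hand side is below $\delta$ once we choose $R$ large, then $\tau$ small, then $t$ large and finally $\kappa_0$ small. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $f_1,\dots,f_m$ be the columns of $A$, where zero columns are omitted. By Theorem~\ref{thm:lewis} we may assume that the vectors $v_j=f_j/|f_j|$ with weights $\mu_j=|f_j|^\alpha$ are in Lewis position. Varying $\alpha$ with $A$ fixed corresponds to $g_j=\log|f_j|=\alpha^{-1}\log\mu_j$.

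From $\mu_jv_jv_j^\top\preceq I_n$ we get $\mu_j\le1$. Under the probability weights $\mu_j/n$, the non-negative variable $-\log\mu_j$ exceeds $t$ with probability at most $(m/n)e^{-t}$. Hence
\[
\|g\|_{L^6(\mu)}\le Cn^{1/6}\alpha^{-1}\log(em/n).
\]
The upper bound follows from Theorem~\ref{thm:main}(i) and $\alpha^{-2}\le2J(\alpha)$.

For the lower bound let $A\xi$ consist of $n$ sums over disjoint blocks of length $k=\lfloor m/n\rfloor$. Each sum has information $\cI_1(-\alpha^{-1}\log k)$. We conclude by \eqref{eq:onedim} and $k\ge m/(2n)$. \qed

\subsection{Proof of Proposition~\ref{prop:ma}}

Constants may now depend on the model and on $\alpha_0$. They do not depend on $n$ or on $\alpha$ in a small neighbourhood of $\alpha_0$. We divide the data by the known scale, so that the observed vector is $\int f(s)\Di L_s$ with $L$ standard.

\smallskip\noindent\textit{A criterion.} Suppose that there are a constant $M\ge1$ and a function $b>0$ with $f/b$ bounded such that, for all $s$ and all $\phi=\ip uf$,
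\begin{equation}\label{eq:criterion}
\phi(s)^2\le Mb(s)^2\int\phi(s')^2b(s')^{\alpha-2}\Di s',\qquad\int b^\alpha(1+|\log b|^6)\Di s\le Mn .
\end{equation}
Put $v=M^{-1/\alpha}f/b$ and $\mu(\di s)=Mb^\alpha\Di s$. The first inequality reads $\ip u{v(s)}^2\le\int\ip uv^2\Di\mu$. Hence the pair becomes balanced after $v$ is multiplied by $(\int vv^\top\Di\mu)^{-1/2}$. Varying $\alpha$ with $f$ fixed corresponds to $g=\log(M^{1/\alpha}b)$. Theorem~\ref{thm:main}(i) and the second inequality then bound the information by $Cn$.

The densities are continuously differentiable in $\alpha$ by Fourier inversion. So the statement on estimators follows from \eqref{eq:length}, as in the proof of Corollary~\ref{cor:global}(ii). It remains to verify \eqref{eq:criterion}.

\smallskip\noindent\textit{Moving averages.} Here $\phi(s)=\sum_{t=1}^nu_tG(t-s)$, and we take $b(s)=1\wedge(n/|s|)^D$. Since $D>1/2$, the first condition in \eqref{eq:ma} and the Cauchy--Schwarz inequality give $|\phi(s)|\le C|u|b(s)$. The second condition, Plancherel's theorem and $b\le1$ give
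\[
|u|^2\le B\int\phi^2\le B\int\phi^2b^{\alpha-2}.
\]
The second inequality in \eqref{eq:criterion} holds because $D\alpha>1$.

\smallskip\noindent\textit{The lfsm with $d\ge0$.} The increments form a moving average with kernel $G(x)=x_+^d-(x-1)_+^d$. We may take $D=1-d$, and $D\alpha=1+\alpha(1-H)>1$. Moreover, $|\widehat G(\lambda)|=\Gamma(1+d)|1-e^{i\lambda}||\lambda|^{-1-d}$ is bounded away from zero on $[-\pi,\pi]$. So the previous case applies.

\smallskip\noindent\textit{The lfsm with $d<0$.} Now $\phi(s)=\sum_{t=0}^nu_t(t-s)_+^d$, where $u_0=-(u_1+\dots+u_n)$. For $\theta\in(0,1]$ consider the sequence $\phi_\theta=(\phi(j-\theta))_{j\in\mathbb Z}$, whose entries are $\sum_{i\ge0}u_{j+i}(i+\theta)^d$. Let $\theta\le\theta'$. The difference $\phi_\theta-\phi_{\theta'}$ is a convolution of $u$ with the non-negative sequence $(i+\theta)^d-(i+\theta')^d$, $i\ge0$. The terms with $i\ge1$ add up to at most $1$. Hence
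\[
(\theta^d-\theta'^d-1)|u|\le\|\phi_\theta-\phi_{\theta'}\|_{\ell^2}\le\theta^d|u| .
\]
Choose $\theta_0\le1/2$ with $\theta_0^d\ge2^{-d}+2$, and put $\|\phi\|_*^2=\int_{\theta_0/2}^1\|\phi_\theta\|_{\ell^2}^2\Di\theta$. We average the left inequality over $\theta\in[\theta_0/2,\theta_0]$ and $\theta'\in[1/2,1]$, and then use the right inequality. This gives
\begin{equation}\label{eq:zak}
|u|\le C\|\phi\|_*,\qquad\|\phi_\theta\|_{\ell^2}\le C\theta^d\|\phi\|_*\quad\text{for all }\theta\in(0,1].
\end{equation}

We claim that $|\phi(-x)|\le C(n/x)^{1-d}\|\phi\|_*$ for $x>n$. Note that $\phi(-x)=\sum_tu_t((t+x)^d-x^d)$. This is at most $Cn^{3/2}x^{d-1}|u|$ in absolute value, which proves the claim for $d\le-1/2$. For $-1/2<d<0$ we use the classical identity
\[
(t+x)^d-x^d=\frac{\sin\pi d}\pi\int_0^t(t-r)^d\,\frac{x^dr^{-d}}{r+x}\Di r,\qquad0\le t<x,
\]
which follows by expanding both sides in powers of $t/x$. Together with \eqref{eq:zak} it yields
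\[
|\phi(-x)|\le x^{d-1}n^{-d}\int_0^n|\phi(r)|\Di r\le x^{d-1}n^{1/2-d}\int_0^1\|\phi_\theta\|_{\ell^2}\Di\theta\le Cx^{d-1}n^{1/2-d}\|\phi\|_*,
\]
and the claim follows again.

Finally, $f$ vanishes on $[n,\infty)$, and we define
\[
b(s)=(\lfloor s\rfloor+1-s)^d\quad\text{for }-n\le s<n,\qquad b(s)=(n/|s|)^{1-d}\quad\text{for }s<-n .
\]
We have shown that $|\phi|\le Cb\|\phi\|_*$. On the set which enters $\|\phi\|_*$ we have $b\le(\theta_0/2)^d$, and so $\|\phi\|_*^2\le C\int\phi^2b^{\alpha-2}$. The second inequality in \eqref{eq:criterion} holds because $d\alpha>-1$ and $(1-d)\alpha>1$. This completes the proof. \qed

\end{document}
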